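# Secrecy Capacity of Two-Hop Wiretap Channels with Oblivious Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay that does not know the source codebook cannot decode, and it is often assumed to Amplify and Forward (AF). Mirzaee and Akhlaghi found the secrecy capacity of the two-hop Gaussian wiretap channel under that strategy. We determine the secrecy capacity over all strategies open to such an oblivious relay, including nonlinear ones with memory. The eavesdropper knows the codebook and hears only the second hop.

For Gaussian codebooks and single-antenna nodes the answer has a closed form. It is strictly larger than the AF secrecy capacity whenever the latter is positive and the eavesdropper's gain is nonzero, and the ratio of the two is unbounded. Below an explicit threshold on the destination's gain, it equals the secrecy capacity with an unrestricted relay and unrestricted codebooks. Above the threshold, the eavesdropper causes no loss of rate. These facts follow from a single-letter formula that holds for any i.i.d. codebook law of finite power, any number of antennas, and any number of parallel relays with orthogonal second-hop links. Achievability holds under strong secrecy and the converse under weak secrecy.

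## I. Introduction

A wireless signal can be recorded by anyone within range, so confidentiality has to be built into the link. Shannon [1] gave the first information theoretic treatment of this problem, using a secret key. Wyner [2] showed that channel noise can replace the key when the eavesdropper's channel is degraded. The Gaussian case was solved in [3], and Csiszár and Körner [4] removed the degradedness assumption. For multi-antenna channels, the secrecy capacity under a covariance constraint is given in [5], [6].

When the source cannot reach the destination, a relay must carry the message. Mirzaee and Akhlaghi [7] studied a two-hop channel whose second hop is overheard. They assumed an untrusted relay that is not told the codebook, which rules out Decode and Forward (DF). They then found the secrecy capacity when the relay multiplies each received symbol by one optimized constant. Later work optimized the AF gains in diamond and layered networks [8], [9]. Other work on two-hop secrecy relies on a trusted relay or on a cooperating jammer [10], [11].

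Ignorance of the codebook, however, does not force a relay to be linear. Sanderovich, Shamai, Steinberg and Kramer [12] formalized such *oblivious* relays. For error-free relay links and no eavesdropper, compression is optimal [12], [13]. With an eavesdropper, relay quantization and relay-generated noise have been used to obtain achievable secrecy rates [14]–[16]. Related bounds concern the transmission of sources over wiretap channels [17], including sources that the encoder sees only through noise [18]. We know of no earlier determination of the secrecy capacity with an oblivious relay and an overheard second hop.

In this paper we remove the AF restriction from the main theorem of [7] and keep the relay oblivious. Theorem 1 gives the resulting secrecy capacity in closed form for Gaussian codebooks. It improves on AF, on linear relays with memory, and on compression followed by a separate wiretap code. Theorem 2 gives the secrecy capacity for arbitrary i.i.d. codebook laws and for parallel multi-antenna relays with orthogonal links.

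The gain has a simple source. Part of an oblivious relay's quantization index describes only its own receiver noise. A wiretap code also spends rate on something other than the message, namely its randomization. The same bits can serve both purposes, so the relay pays the larger of the two costs instead of their sum. The converse shows that no further saving is possible.

Several ingredients are borrowed. The use of other data, or of quantization noise, to confuse an eavesdropper appears in [19], [20]. Our scheme belongs to the quantize-and-map family [15], [16], [21], and we analyze it with the likelihood encoder and soft covering [22], [23]. Its two-layer channel code is that of the capacity-equivocation problem [4], [24]. The converse combines the method of [4] with the single-letterization of [13], [25].

Section II describes the model, and Section III states and proves the results. Section IV gives numerical values, and Section V concludes. Technical proofs are in the appendices.

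*Notation.* Logarithms are to base 2, and $[L]=\{1,\dots,L\}$. Matrices are bold, $^*$ is the conjugate transpose, and $\preceq$ is the positive semi-definite order. We write $d_{\rm TV}$ for total variation distance and $\varphi_{\boldsymbol\Sigma}$ for the density of $n$ independent $\mathcal{CN}(0,\boldsymbol\Sigma)$ vectors. A quantity is *negligible* if it decays exponentially in $n$.

## II. System Model

The network has a source S, $L$ half-duplex relays, a destination D and a passive eavesdropper E. In the first hop, S sends $X(t)\in\mathbb C^m$ for $t\in[n]$, and relay $k$ receives
$$Y_k(t)=\mathbf H_kX(t)+Z_k(t).\tag{1}$$
In the second hop, each relay has $n$ uses of its own orthogonal link. When relay $k$ sends $X_k(t)$, nodes D and E receive
$$D_k(t)=\mathbf A_kX_k(t)+Z_k'(t),\qquad E_k(t)=\mathbf B_kX_k(t)+Z_k''(t).\tag{2}$$
All noise vectors are independent $\mathcal{CN}(0,\mathbf I)$. The matrices are fixed, known to all nodes, and of arbitrary finite size. Node D observes $D^n=(D_1^n,\dots,D_L^n)$ and node E observes $E^n=(E_1^n,\dots,E_L^n)$. Neither hears the source. Relay $k$ obeys $\mathbb E\|X_k^n\|^2\le nP_k$, where $P_k>0$.

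The *basic channel* is that of [7]. It has $L=1$, scalar gains $\mathbf H_1=\sqrt{P_s}h_r$, $\mathbf A_1=h_d$, $\mathbf B_1=h_e$, source symbols of unit power, and $P_1=P_r$. As in [7], put
$$\alpha=|h_d|^2,\qquad \beta=|h_e|^2,\qquad \mu=1+P_s|h_r|^2 .$$

### A. Amplify and Forward, and Decode and Forward

For $\alpha>\beta$ define
$$\gamma(\sigma)=\log\frac{1+\alpha\sigma}{1+\beta\sigma},\qquad f(\sigma)=\gamma(\sigma)-\gamma(\sigma/\mu),\qquad \sigma_0=\sqrt{\frac{\mu}{\alpha\beta}} .$$
The secrecy capacities found in [7] for the basic channel can be written as
$$C_{\rm AF}=\tfrac12 f\big(\min\{P_r,\sigma_0\}\big),\qquad C_{\rm DF}=\tfrac12\min\{\log\mu,\ \gamma(P_r)\}.\tag{3}$$
Both are zero when $\alpha\le\beta$.

### B. Oblivious Relaying

We model obliviousness as in [12]. Fix a law $p$ on $\mathbb C^m$ with finite second moment. A source power constraint is a constraint on $p$. A code of rate $R$ consists of the following.

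- The message $W$ is uniform on a set $\mathcal W$ of size $\lceil 2^{2nR}\rceil$. The factor 2 accounts for the two hops.
- A random variable $F$, independent of $W$, identifies the codebook. It is known to S, D **and E**, but not to the relays.
- The source forms $X^n$ from $(W,F)$, possibly with private randomness. Given any value of $W$, and averaged over $F$, the law of $X^n$ is $p^n$.
- Relay $k$ forms $X_k^n$ from $Y_k^n$ by an arbitrary map, possibly with private randomness.
- The destination estimates $W$ from $(F,D^n)$.

The relay observations are independent of $W$, so even colluding relays learn nothing about the message. The AF scheme of [7], with its random Gaussian codebook, is one such code.

A rate is achievable if there are codes whose error probability tends to zero and for which $I(W;E^n|F)=o(n)$. The supremum of achievable rates is the secrecy capacity $C_s(p)$.

## III. Secrecy Capacity of the Channel

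### A. Main Results

**Theorem 1.** *For the basic channel with an oblivious relay and $p=\mathcal{CN}(0,1)$, the secrecy capacity is*
$$C_s=\begin{cases}0, & \alpha\le\beta,\\[4pt] \dfrac12\log\dfrac{1+\alpha P_r}{1+\beta P_r}, & \beta<\alpha\le\beta\mu,\\[10pt] \dfrac12\log\dfrac{\mu(1+\alpha P_r)}{\mu+\alpha P_r}, & \alpha>\beta\mu .\end{cases}\tag{4}$$
*When $\alpha\le\beta\mu$, no larger rate is achievable with any source code and any relay, even a relay that knows the codebook.*

The third expression does not involve $\beta$. It is the rate of full-power AF in the absence of an eavesdropper.

To state the general result, define for $\mathbf S\succeq0$
$$c_k(\mathbf S)=\log\det(\mathbf I+\mathbf A_k\mathbf S\mathbf A_k^*),\qquad \gamma_k(\mathbf S)=\max_{0\preceq\mathbf K\preceq\mathbf S}\log\frac{\det(\mathbf I+\mathbf A_k\mathbf K\mathbf A_k^*)}{\det(\mathbf I+\mathbf B_k\mathbf K\mathbf B_k^*)} .$$
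Let $X\sim p$, and let $Y_1,\dots,Y_L$ follow (1). Call $(Q,U_1,\dots,U_L)$ *admissible* if $Q$ is independent of $(X,Y_1,\dots,Y_L)$ and the $U_k$ are drawn independently through kernels $P_{U_k|Y_kQ}$. The alphabets may be any standard Borel spaces.

**Theorem 2.** *For the network (1)–(2) with oblivious relays and any codebook law $p$ of finite second moment,*
$$C_s(p)=\frac12\sup\ \min_{\mathcal T\subseteq[L]}\Big\{I(X;U_{\mathcal T^c}|Q)+\sum_{k\in\mathcal T}\min\big[\gamma_k(\mathbf S_k),\ c_k(\mathbf S_k)-I(Y_k;U_k|X,Q)\big]\Big\}.\tag{5}$$
*The supremum is over admissible $(Q,U_1,\dots,U_L)$ and matrices $\mathbf S_k\succeq0$ with $\operatorname{tr}\mathbf S_k\le P_k$.*

*Every positive rate below $C_s(p)$ is achieved with a deterministic source encoder, with $\|X_k^n\|^2\le nP_k$ always, and with negligible error probability and negligible $I(W;E^n|F)$.*

If all $\mathbf B_k=0$, then $\gamma_k=c_k$, and (5) takes the form of the single-user capacity in [13, Theorem 1] for a fixed codebook law. For Gaussian codebooks the auxiliary variables can be eliminated. The source covariance can be absorbed into the $\mathbf H_k$, so it suffices to treat the white case.

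**Corollary 1.** *For $p=\mathcal{CN}(0,\mathbf I)$,*
$$C_s(p)=\frac12\sup\ \min_{\mathcal T\subseteq[L]}\Big\{\log\det\Big(\mathbf I+\sum_{k\notin\mathcal T}\mathbf H_k^*\boldsymbol\Omega_k\mathbf H_k\Big)+\sum_{k\in\mathcal T}\min\big[\gamma_k(\mathbf S_k),\ c_k(\mathbf S_k)+\log\det(\mathbf I-\boldsymbol\Omega_k)\big]\Big\},\tag{6}$$
*where the supremum is over $0\preceq\boldsymbol\Omega_k\prec\mathbf I$ and the same $\mathbf S_k$ as in (5).*

*Proof:* See Appendix III.

### B. Proof of Theorem 2

We first show that every rate below (5) is achievable, and then prove the converse.

#### 1) The achievability of (5)

We use the following form of soft covering [23].

**Lemma 1.** *Suppose that, conditionally on some random variable, the variables $\xi_{kj}\ge0$ ($k\in[L]$, $j\in[M_k]$) are independent, have mean one, and are identically distributed in $j$. Let $\bar\xi_k=M_k^{-1}\sum_j\xi_{kj}$. Then for any $\tau_k>0$,*
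$$\mathbb E\Big|\prod_k\bar\xi_k-1\Big|\le\sum_k\Big(2\,\mathbb E\big[\xi_{k1}\mathbf 1\{\xi_{k1}>\tau_k\}\big]+\sqrt{\tau_k/M_k}\Big).$$

*Proof:* See Appendix I.

When $\xi_{k1}$ is a likelihood ratio, the expectation on the right is the probability that this ratio exceeds $\tau_k$ under the law in its numerator.

*Parameters.* Fix admissible variables and matrices for which the minimum in (5) exceeds $2R>0$.

We may assume that each $U_k$ is finite-valued. Indeed, quantizing $U_k$ cannot increase $I(Y_k;U_k|X,Q)$. Along increasingly fine finite quantizations that generate the Borel sets, each $I(X;U_{\mathcal T^c}|Q)$ converges to its original value [26].

We may also assume that $\operatorname{tr}\mathbf S_k<P_k$. To arrange this, scale $\mathbf S_k$ and the maximizer in $\gamma_k(\mathbf S_k)$ by a factor close to one.

Let $\mathbf K_k$ attain $\gamma_k(\mathbf S_k)$, and write $c_k=c_k(\mathbf S_k)$ and $\gamma_k=\gamma_k(\mathbf S_k)$. Put
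$$a_k=I(X;U_k|Q),\qquad r_k=I(Y_k;U_k|X,Q),\qquad \rho_k=\max\{r_k,\ c_k-\gamma_k\},$$
$$b_k=c_k-\log\det(\mathbf I+\mathbf A_k\mathbf K_k\mathbf A_k^*),\qquad \ell_k=\log\det(\mathbf I+\mathbf B_k\mathbf K_k\mathbf B_k^*).$$
Then $b_k\ge0$, $b_k+\ell_k=c_k-\gamma_k$, and $I(Y_k;U_k|Q)=a_k+r_k$. The inner minimum in (5) equals $c_k-\rho_k$. Choose $\delta>0$ so that, for every $\mathcal T$,
$$2R+(5L+1)\delta<I(X;U_{\mathcal T^c}|Q)+\sum_{k\in\mathcal T}(c_k-\rho_k).\tag{7}$$
Set $M_k=\lceil2^{n(a_k+\rho_k+4\delta)}\rceil$ and $N_k=\lceil2^{nb_k}\rceil$.

Below, expressions such as $P(u_k|x,q)$ denote $n$-fold products of the single-letter conditional probabilities. Each single-letter log-likelihood ratio that we use is a finite sum of terms of two kinds. The first kind is a quadratic function of Gaussian variables. The second is the logarithm of a ratio $\Lambda=P(U|\cdot,Q)/P(U|Q)$ with $U$ taking values in a finite set $\mathcal U$, for which $\mathbb E\Lambda\le|\mathcal U|$ and $\mathbb E\Lambda^{-1}\le1$. Hence all these variables have finite moment generating functions near zero. By the Chernoff bound, their $n$-fold sums deviate from the mean by $n\delta$ with negligible probability.

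*The code.* The source codebook $F=(x(w))_{w\in\mathcal W}$ has independent codewords of law $p^n$, and S sends $x(W)$. Independently of $(W,F)$, draw a public relay code $\mathcal C$. It consists of an i.i.d. sequence $Q^n$ and, for each $k$, the following objects, all independent given $Q^n$:

- cloud centers $v_k(i)$, $i\in[N_k]$, with i.i.d. $\mathcal{CN}(0,\mathbf S_k-\mathbf K_k)$ entries;
- for each $j\in[M_k]$, a word $u_k(j)\sim P(u_k|Q^n)$, a label $i_k(j)$ uniform on $[N_k]$, and a word $s_k(j)$ with i.i.d. $\mathcal{CN}(0,\mathbf K_k)$ entries.

Let $x_k(j)=v_k(i_k(j))+s_k(j)$. Relay $k$ picks $J_k=j$ with probability proportional to
$$\xi_{kj}=\frac{P(u_k(j)|Y_k^n,Q^n)}{P(u_k(j)|Q^n)},$$
and picks $J_k=1$ if all these weights vanish. It sends $x_k(J_k)$ if this word has energy at most $nP_k$, and sends zero otherwise. The relay makes no use of $F$.

*A planted experiment.* Consider a second experiment that differs in three ways. The $J_k$ are uniform and independent of $(W,F,Q^n,Y_1^n,\dots,Y_L^n)$. The single word $u_k(J_k)$ is drawn from $P(u_k|Y_k^n,Q^n)$. The word $x_k(J_k)$ is always sent.

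Take as reference measure the real law of $(W,F,Y_1^n,\dots,Y_L^n,\mathcal C)$, with counting measure on the indices $(j_1,\dots,j_L)$. The planted law has density $\prod_k\xi_{kj_k}/M_k$. This is $\prod_k\bar\xi_k$ times the real density.

Apply Lemma 1 conditionally on $(Q^n,Y_1^n,\dots,Y_L^n)$, with $\tau_k=2^{n(a_k+r_k+\delta)}$. Since $\rho_k\ge r_k$, we have $\tau_k/M_k\le2^{-3n\delta}$, and the tail terms are negligible. So $\mathbb E|\prod_k\bar\xi_k-1|$ is negligible.

In the planted experiment $x_k(J_k)$ has i.i.d. $\mathcal{CN}(0,\mathbf S_k)$ entries, so it violates the energy limit with negligible probability. Therefore the two experiments, channel outputs included, are at negligible total variation distance. We analyze the planted one.

*Reliability.* Say that $(w,j_1,\dots,j_L)$ *passes* if it meets the following conditions. For every $\mathcal T\subseteq[L]$, with $u_k=u_k(j_k)$,
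$$\log\frac{\prod_{k}P(u_k|x(w),Q^n)}{P(u_{\mathcal T^c}|Q^n)\prod_{k\in\mathcal T}P(u_k|Q^n)}\ge n\Big(I(X;U_{\mathcal T^c}|Q)+\sum_{k\in\mathcal T}a_k-\delta\Big).\tag{8}$$
For every $k$,
$$\log\frac{\varphi_{\mathbf I}(D_k^n-\mathbf A_kx_k(j_k))}{\varphi_{\mathbf I+\mathbf A_k\mathbf S_k\mathbf A_k^*}(D_k^n)}\ge n(c_k-\delta),\tag{9}$$
$$\log\frac{\varphi_{\mathbf I}(D_k^n-\mathbf A_kx_k(j_k))}{\varphi_{\mathbf I+\mathbf A_k\mathbf K_k\mathbf A_k^*}\big(D_k^n-\mathbf A_kv_k(i_k(j_k))\big)}\ge n(c_k-b_k-\delta).\tag{10}$$
The destination outputs $w$ if it is the only message that occurs in a passing tuple.

By symmetry, condition on $W=J_1=\dots=J_L=1$. For the true tuple, each left side is a sum of $n$ i.i.d. terms whose total mean exceeds the threshold by $n\delta$. So the true tuple fails with negligible probability.

Now fix a tuple with $w\ne1$, and let $\mathcal T=\{k:j_k\ne1\}$. Given $Q^n$, the words $u_k(j_k)$ are independent of $x(w)$, and their law is the denominator in (8) for this $\mathcal T$. The ratio therefore has mean at most one. By Markov's inequality, (8) holds with probability at most
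$$2^{-n(I(X;U_{\mathcal T^c}|Q)+\sum_{k\in\mathcal T}a_k-\delta)} .$$

For $k\in\mathcal T$ there are two cases.

- If $i_k(j_k)\ne i_k(1)$, then $x_k(j_k)$ is independent of $D_k^n$, and the ratio in (9) has mean one.
- The event $i_k(j_k)=i_k(1)$ has probability $1/N_k\le2^{-nb_k}$. Given this event, $s_k(j_k)$ is independent of the cloud center and of $D_k^n$, so the ratio in (10) has mean one.

Thus (9) and (10) hold together with probability at most $2\cdot2^{-n(c_k-\delta)}$. In the planted experiment these events are independent across $k$ and independent of (8).

There are at most $|\mathcal W|\prod_{k\in\mathcal T}M_k$ tuples for a given $\mathcal T$. By the union bound, one of them passes with probability at most
$$2^{2L+1}\,2^{-n\left(I(X;U_{\mathcal T^c}|Q)+\sum_{k\in\mathcal T}(c_k-\rho_k)-2R-(5L+1)\delta\right)} .$$
This is negligible by (7).

*Secrecy.* Give the eavesdropper the pairs
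$$O_k=\big(i_k(J_k),\ E_k^n-\mathbf B_kv_k(i_k(J_k))\big).$$
Together with $\mathcal C$, they determine $E^n$. Let $\pi_k$ be the product of the uniform law on $[N_k]$ and the law with density $\varphi_{\mathbf I+\mathbf B_k\mathbf K_k\mathbf B_k^*}$.

In the planted density, integrate out the $Y_k^n$, which are independent given $X^n$, and sum over the indices. The law of $(X^n,\mathcal C,O_1,\dots,O_L)$ then has density $\prod_k\bar\eta_k$ with respect to $p^n\times P_{\mathcal C}\times\prod_k\pi_k$. Here $\bar\eta_k=M_k^{-1}\sum_j\eta_{kj}$ and, at the point $O_k=(i,o)$,
$$\eta_{kj}=\frac{P(u_k(j)|X^n,Q^n)}{P(u_k(j)|Q^n)}\cdot N_k\mathbf 1\{i_k(j)=i\}\cdot\frac{\varphi_{\mathbf I}(o-\mathbf B_ks_k(j))}{\varphi_{\mathbf I+\mathbf B_k\mathbf K_k\mathbf B_k^*}(o)} .$$

Under this product measure, and given $(X^n,Q^n,O_1,\dots,O_L)$, the $\eta_{kj}$ satisfy the hypotheses of Lemma 1. Under the law tilted by $\eta_{k1}$, the variable $\log\eta_{k1}$ is $\log N_k$ plus a sum of $n$ i.i.d. terms of mean $a_k+\ell_k$. Take $\tau_k=N_k2^{n(a_k+\ell_k+\delta)}$, so that the tail terms are negligible. Since $b_k+\ell_k=c_k-\gamma_k\le\rho_k$, we also have $\tau_k/M_k\le2\cdot2^{-3n\delta}$. Hence $\mathbb E|\prod_k\bar\eta_k-1|$ is negligible.

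*Fixing the relay code.* Return to the real experiment, where $X^n$ is independent of $\mathcal C$. We have shown that there are laws $\pi_{\mathcal C}$ for $E^n$ such that
$$\epsilon=d_{\rm TV}\big(P_{X^nE^n|\mathcal C},\ p^n\times\pi_{\mathcal C}\big)$$
and the error probability both have negligible mean over $\mathcal C$. Fix a realization of $\mathcal C$ for which both are negligible.

The chain $(W,F)-X^n-E^n$ gives $d_{\rm TV}(P_{WFE^n},P_{WF}\times\pi_{\mathcal C})\le\epsilon$. Consequently $d_{\rm TV}(P_{WFE^n},P_W\times P_{FE^n})\le2\epsilon$.

By coupling and Fano's inequality, a law on $\mathcal W$ at distance $\theta$ from uniform has entropy at least $(1-\theta)\log|\mathcal W|-h_2(\theta)$, where $h_2$ is the binary entropy. Apply this to the posterior law of $W$, and average using the concavity of $h_2$. For large $n$,
$$I(W;E^n|F)\le2\epsilon\log|\mathcal W|+h_2(2\epsilon),$$
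which is negligible.

#### 2) The converse

We need the single-letter bound behind the theorem of Liu and Shamai [5].

**Lemma 2.** *Let a random vector with second moment matrix $\mathbf S$ be sent once over link $k$ of (2), producing outputs $D$ and $E$. Suppose the noise is independent of the input and of $(W,G)$, jointly. Then*
$$I(W;D|G)-I(W;E|G)\le\gamma_k(\mathbf S).$$

*Proof:* See Appendix II.

Take a sequence of codes achieving $R$, and fix $n$. Let $\mathbf S_k=\frac1n\sum_t\mathbb E[X_k(t)X_k(t)^*]$, and let $\Theta$ be uniform on $[n]$ and independent of everything else. Define
$$Q=\big(\Theta,(X(t))_{t\ne\Theta}\big),\qquad X=X(\Theta),\qquad Y_k=Y_k(\Theta),\qquad U_k=D_k^n .$$
Since $X^n$ is i.i.d., $Q$ is independent of $(X,Y_1,\dots,Y_L)$. Each $U_k$ is generated from $(Y_k,Q)$ using only the remaining noise and private randomness of branch $k$. So this choice is admissible.

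The symbols $X(t)$ are independent, and the symbols $Y_k(t)$ are independent given $X^n$. Hence, for every $\mathcal T$ and $k$,
$$I(X^n;D^n_{\mathcal T^c})\le\sum_tI\big(X(t);D^n_{\mathcal T^c}\,\big|\,(X(t'))_{t'\ne t}\big)=nI(X;U_{\mathcal T^c}|Q),\tag{11}$$
$$I(Y_k^n;D_k^n|X^n)\ge\sum_tI(Y_k(t);D_k^n|X^n)=nI(Y_k;U_k|X,Q).$$
Also $I(Y_k^n;D_k^n)\le I(X_k^n;D_k^n)\le nc_k(\mathbf S_k)$. The chain $X^n-Y_k^n-D_k^n$ therefore gives
$$I(X^n;D_k^n)\le n\big[c_k(\mathbf S_k)-I(Y_k;U_k|X,Q)\big].\tag{12}$$

Fix $\mathcal T$. Let $\mathcal T_1$ be the set of $k\in\mathcal T$ for which the inner minimum in (5) equals $\gamma_k(\mathbf S_k)$, and let $\mathcal T_2=\mathcal T\setminus\mathcal T_1$. We use Fano's inequality and the secrecy condition, keeping only the eavesdropper's outputs on the links in $\mathcal T_1$:
$$2nR-o(n)\le\big[I(W;D^n_{\mathcal T_1}|F)-I(W;E^n_{\mathcal T_1}|F)\big]+I(W;D^n_{\mathcal T_1^c}|D^n_{\mathcal T_1},F).\tag{13}$$

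The $D_k^n$ are independent of each other and of $(W,F)$ given $X^n$. Thus the last term of (13) is at most
$$I(X^n;D^n_{\mathcal T_1^c})\le I(X^n;D^n_{\mathcal T^c})+\sum_{k\in\mathcal T_2}I(X^n;D_k^n).\tag{14}$$

For the bracket in (13), list the $n|\mathcal T_1|$ uses of the links in $\mathcal T_1$ in any order, and call their outputs $\tilde D_i$ and $\tilde E_i$. Put $G_i=(F,(\tilde D_l)_{l<i},(\tilde E_l)_{l>i})$. The collections $(G_i,\tilde D_i)$ and $(G_{i+1},\tilde E_{i+1})$ coincide. By telescoping, the bracket equals
$$\sum_i\big[I(W;\tilde D_i|G_i)-I(W;\tilde E_i|G_i)\big].$$
The noise in use $i$ is independent of its input together with $(W,G_i)$. For each link, pick one of its $n$ uses uniformly at random and apply Lemma 2 with $G=(i,G_i)$. This gives
$$I(W;D^n_{\mathcal T_1}|F)-I(W;E^n_{\mathcal T_1}|F)\le n\sum_{k\in\mathcal T_1}\gamma_k(\mathbf S_k).\tag{15}$$

By (11)–(15), the expression in braces in (5) is at least $2R-o(1)$. The same $Q$, $U_k$ and $\mathbf S_k$ serve for every $\mathcal T$. So $R$ is at most the right side of (5), and Theorem 2 is proved. ∎

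### C. Proof of Theorem 1

For the basic channel, $c_1(S)=\log(1+\alpha S)$. Moreover $\gamma_1(S)=\gamma(S)$ if $\alpha>\beta$, and $\gamma_1(S)=0$ otherwise. Both functions are nondecreasing, so $S=P_r$ is optimal in (6). Therefore
$$2C_s=\sup_{0\le\Omega<1}\min\big\{\log(1+(\mu-1)\Omega),\ \log\big((1+\alpha P_r)(1-\Omega)\big),\ \gamma_1(P_r)\big\}.$$
The first term is nondecreasing in $\Omega$ and the second is decreasing. They meet at $\Omega=\alpha P_r/(\mu+\alpha P_r)$, so
$$2C_s=\min\Big\{\log\frac{\mu(1+\alpha P_r)}{\mu+\alpha P_r},\ \gamma_1(P_r)\Big\}.\tag{16}$$
For $\alpha>\beta$, the second entry attains the minimum exactly when $\mu+\alpha P_r\le\mu(1+\beta P_r)$, that is, when $\alpha\le\beta\mu$. This proves (4).

With $\mathcal T_1=\{1\}$, inequalities (13) and (15) use nothing about the source code or the relay except the relay's power. They give $2R\le\gamma_1(P_r)$ for every scheme, which proves the last assertion. ∎

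### D. Comparison with Amplify and Forward

Besides (3), a natural benchmark is separation. Here the relay compresses its observation and protects the whole index with a wiretap code. An oblivious relay with an error-free link of rate $c$ and Gaussian codebooks supports the rate [12]
$$\Phi(c)=\log\frac{\mu}{1+(\mu-1)2^{-c}} .$$
Separation therefore achieves $R_{\rm sep}=\frac12\Phi(\gamma(P_r))$.

**Proposition 1.** *Consider the basic channel with $p=\mathcal{CN}(0,1)$, $\alpha>\beta>0$ and $\mu>1$.*

1. *Suppose the relay sends $\boldsymbol\Psi Y_1^n+N^n$, where $\boldsymbol\Psi$ is any $n\times n$ matrix and $N^n$ is independent circularly symmetric Gaussian noise of any covariance. Then no rate above $C_{\rm AF}$ is achievable.*
2. *We have $C_{\rm AF}<R_{\rm sep}<C_s\le C_{\rm DF}<C_s+\frac12$. Equality $C_s=C_{\rm DF}$ holds exactly when $\alpha\le\beta\mu$.*
3. *The ratios $C_s/C_{\rm AF}$ and $C_s/R_{\rm sep}$ are unbounded over the channel parameters.*

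*Proof:* See Appendix IV.

The power constraint in [7] applies to each symbol, whereas ours is averaged over the block. Part 1 shows that this difference does not help AF.

## IV. Numerical Results

The table evaluates the closed forms above for $P_s|h_r|^2=10$, $\beta=1$ and $P_r=10$. Rates are in bits per channel use, and the threshold is $\beta\mu=11$.

| $\alpha$ | $C_{\rm AF}$ [7] | $R_{\rm sep}$ | $C_s$ (Theorem 1) | $C_{\rm DF}$ |
|---|---|---|---|---|
| 2 | 0.266 | 0.409 | 0.466 | 0.466 |
| 4 | 0.522 | 0.789 | 0.949 | 0.949 |
| 8 | 0.756 | 1.111 | 1.440 | 1.440 |
| 16 | 0.963 | 1.354 | 1.686 | 1.730 |

At these points the optimal oblivious relay improves on AF by about 75% to 90%. In the first three rows, the whole gap between AF and DF is due to linearity, and none of it to ignorance of the codebook.

## V. Conclusion

We found the secrecy capacity of the two-hop Gaussian wiretap channel with oblivious relays, for i.i.d. codebook ensembles and orthogonal second-hop links. In the basic channel with Gaussian codebooks, obliviousness costs nothing when $\alpha\le\beta\mu$, and secrecy costs nothing when $\alpha\ge\beta\mu$. For $\alpha>\beta\mu$ we do not determine which codebook law maximizes (5). Interfering relay links and an eavesdropper that also hears the source are not covered.

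## Appendix I: Proof of Lemma 1

We have $|\prod_k\bar\xi_k-1|\le\sum_k|\bar\xi_k-1|\prod_{l<k}\bar\xi_l$. By conditional independence, the expectation of the right side is $\sum_k\mathbb E|\bar\xi_k-1|$.

Split each $\xi_{kj}$ into $\xi_{kj}\mathbf 1\{\xi_{kj}>\tau_k\}$ and $\xi_{kj}\mathbf 1\{\xi_{kj}\le\tau_k\}$, and center both parts at their conditional means. By the triangle inequality, the first part contributes at most $2\mathbb E[\xi_{k1}\mathbf 1\{\xi_{k1}>\tau_k\}]$. The second part has conditional second moment at most $\tau_k$, so its average over $j$ has conditional variance at most $\tau_k/M_k$. The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix II: Proof of Lemma 2

We include a proof for complex channels, following the enhancement argument of [5], [6].

Write the input as $\mathbf S^{1/2}\zeta$ with $\mathbb E\zeta\zeta^*=\mathbf I$. If $\mathbf S$ is singular, take $\zeta$ to be independent Gaussian on its kernel. Put $\mathbf A=\mathbf A_k\mathbf S^{1/2}$ and $\mathbf B=\mathbf B_k\mathbf S^{1/2}$. Choose an invertible $\mathbf T$ with
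$$\mathbf T^*(\mathbf I+\mathbf B^*\mathbf B)\mathbf T=\mathbf I,\qquad \mathbf T^*(\mathbf I+\mathbf A^*\mathbf A)\mathbf T=\operatorname{diag}(\lambda_i).$$
Define $\mathbf M$ by $\mathbf T^*(\mathbf I+\mathbf M)\mathbf T=\operatorname{diag}(\max\{\lambda_i,1\})$.

Then $\mathbf M\succeq\mathbf A^*\mathbf A$ and $\mathbf M\succeq\mathbf B^*\mathbf B$. So both $D$ and $E$ are stochastically degraded versions of $D'=\mathbf M^{1/2}\zeta+Z$, where $Z\sim\mathcal{CN}(0,\mathbf I)$. Only the marginal channels matter, so we may assume the chain $(W,G)-\zeta-D'-E$. Hence
$$I(W;D|G)-I(W;E|G)\le I(W;D'|E,G)\le I(\zeta;D'|E)=I(\zeta;D')-I(\zeta;E).$$

Let $\Delta_{D'}$ and $\Delta_E$ be the relative entropies of $D'$ and $E$ from the laws they would have for $\zeta\sim\mathcal{CN}(0,\mathbf I)$. Since the second moments agree,
$$I(\zeta;D')=\log\det(\mathbf I+\mathbf M)-\Delta_{D'},\qquad I(\zeta;E)=\log\det(\mathbf I+\mathbf B^*\mathbf B)-\Delta_E .$$
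Data processing gives $\Delta_{D'}\ge\Delta_E$. The difference is therefore at most $\sum_{\lambda_i>1}\log\lambda_i$.

It remains to show that this sum is at most $\gamma_k(\mathbf S)$. If no $\lambda_i$ exceeds one, take $\mathbf K=0$. Otherwise let $\mathbf T_1$ consist of the columns of $\mathbf T$ with $\lambda_i>1$, and set
$$\mathbf K=\mathbf S^{1/2}\mathbf T_1(\mathbf T_1^*\mathbf T_1)^{-1}\mathbf T_1^*\mathbf S^{1/2}\preceq\mathbf S .$$
Then
$$\frac{\det(\mathbf I+\mathbf A_k\mathbf K\mathbf A_k^*)}{\det(\mathbf I+\mathbf B_k\mathbf K\mathbf B_k^*)}=\frac{\det\big(\mathbf T_1^*(\mathbf I+\mathbf A^*\mathbf A)\mathbf T_1\big)}{\det\big(\mathbf T_1^*(\mathbf I+\mathbf B^*\mathbf B)\mathbf T_1\big)}=\prod_{\lambda_i>1}\lambda_i .\qquad∎$$

## Appendix III: Proof of Corollary 1

Given $\boldsymbol\Omega_k$, take $Q$ constant and
$$U_k=\big(\boldsymbol\Omega_k(\mathbf I-\boldsymbol\Omega_k)^{-1}\big)^{1/2}Y_k+\tilde Z_k,$$
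with independent $\tilde Z_k\sim\mathcal{CN}(0,\mathbf I)$. Then $I(Y_k;U_k|X)=-\log\det(\mathbf I-\boldsymbol\Omega_k)$. Also $I(X;U_{\mathcal T^c})=\log\det\mathbf J$, where
$$\mathbf J=\mathbf I+\sum_{k\notin\mathcal T}\mathbf H_k^*\boldsymbol\Omega_k\mathbf H_k .$$
So (5) is at least (6).

For the reverse inequality we use the Fisher information method of [13], [27]. As shown in Section III-B, it suffices to consider finite-valued $U_k$. Put $\hat Z_k=\mathbb E[Z_k|X,U_k,Q]$ and $\boldsymbol\Omega_k=\mathbb E\hat Z_k\hat Z_k^*$, and define $\mathbf J$ as above. The error $Z_k-\hat Z_k$ has second moment matrix $\mathbf I-\boldsymbol\Omega_k$. Hence
$$I(Y_k;U_k|X,Q)=h(Z_k)-h(Z_k|X,U_k,Q)\ge-\log\det(\mathbf I-\boldsymbol\Omega_k).\tag{17}$$
The left side is finite, so $\boldsymbol\Omega_k\prec\mathbf I$.

Given $Q=q$ and $U_{\mathcal T^c}=u_{\mathcal T^c}$, the vector $X$ has a smooth positive density proportional to $e^{-\|x\|^2}\prod_{k\notin\mathcal T}P(u_k|x,q)$. Its score is the derivative of its natural logarithm with respect to $\bar x$. Differentiating under the Gaussian integral that defines $P(u_k|x,q)$, we find that the score is
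$$\psi=-X+\sum_{k\notin\mathcal T}\mathbf H_k^*\hat Z_k .$$
Given $(X,Q)$, the $\hat Z_k$ are independent with mean zero. Thus $\mathbb E\psi\psi^*=\mathbf J$.

Stam's inequality [28] states that a vector in $\mathbb C^m$ with score $\psi'$ has differential entropy at least $m\log(\pi em/\mathbb E\|\psi'\|^2)$. Apply it conditionally to $\mathbf J^{1/2}X$, whose score is $\mathbf J^{-1/2}\psi$. Since $\mathbb E\|\mathbf J^{-1/2}\psi\|^2=m$, Jensen's inequality gives
$$h(X|U_{\mathcal T^c},Q)+\log\det\mathbf J\ge m\log(\pi e).$$
That is, $I(X;U_{\mathcal T^c}|Q)\le\log\det\mathbf J$. The matrices $\boldsymbol\Omega_k$ do not depend on $\mathcal T$, so this bound and (17) show that (5) is at most (6). ∎

## Appendix IV: Proof of Proposition 1

*Part 1.* Let $\mathbf V$ be the covariance of $N^n$. The relay's signal has covariance $\boldsymbol\Sigma=\mu\boldsymbol\Psi\boldsymbol\Psi^*+\mathbf V$, with $\operatorname{tr}\boldsymbol\Sigma\le nP_r$. Its covariance given $X^n$ is $\boldsymbol\Sigma_0=\boldsymbol\Psi\boldsymbol\Psi^*+\mathbf V\succeq\boldsymbol\Sigma/\mu$.

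Since E is degraded with respect to D, and $\gamma$ is increasing,
$$2nR-o(n)\le I(X^n;D^n)-I(X^n;E^n)=\operatorname{tr}\gamma(\boldsymbol\Sigma)-\operatorname{tr}\gamma(\boldsymbol\Sigma_0)\le\operatorname{tr}f(\boldsymbol\Sigma).$$
Differentiation gives
$$f'(\sigma)=\frac{(\alpha-\beta)(\mu-1)(\mu-\alpha\beta\sigma^2)\log e}{(1+\alpha\sigma)(1+\beta\sigma)(\mu+\alpha\sigma)(\mu+\beta\sigma)} .$$
This is positive and decreasing on $[0,\sigma_0)$, and negative beyond $\sigma_0$. So $f(\min\{\sigma,\sigma_0\})$ is a concave nondecreasing majorant of $f$. Jensen's inequality over the eigenvalues of $\boldsymbol\Sigma$ yields $\operatorname{tr}f(\boldsymbol\Sigma)\le2nC_{\rm AF}$.

*Part 2.* For $\sigma>0$,
$$2^{f(\sigma)}=\frac{(1+\alpha\sigma)(\mu+\beta\sigma)}{(1+\beta\sigma)(\mu+\alpha\sigma)},\qquad 2^{\Phi(\gamma(\sigma))}=\frac{\mu(1+\alpha\sigma)}{\mu+\alpha\sigma+(\mu-1)\beta\sigma} .$$
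The second is larger, because
$$\mu(1+\beta\sigma)(\mu+\alpha\sigma)-(\mu+\beta\sigma)\big(\mu+\alpha\sigma+(\mu-1)\beta\sigma\big)=(\mu-1)\beta(\alpha-\beta)\sigma^2>0 .$$
Take $\sigma=\min\{P_r,\sigma_0\}$. Since $\Phi\circ\gamma$ is increasing, we get $C_{\rm AF}<R_{\rm sep}$.

Let $c=\log(1+\alpha P_r)$, so that $c>\gamma(P_r)>0$. Equation (16) reads $2C_s=\min\{\Phi(c),\gamma(P_r)\}$. The function $\Phi$ is strictly increasing. For $x>0$ we have $2^{\Phi(x)}=\mu2^x/(\mu+2^x-1)$, and hence
$$\min\{x,\log\mu\}-1<\Phi(x)<\min\{x,\log\mu\}.$$
The remaining inequalities follow from these bounds and (3). They also show that $C_s=C_{\rm DF}$ exactly when $\gamma(P_r)\le\Phi(c)$, that is, when $\alpha\le\beta\mu$.

*Part 3.* Set $\alpha=\beta\mu$ and let $P_r\to\infty$. Then
$$2C_s\to\log\mu,\qquad 2R_{\rm sep}\to\log\frac{\mu^2}{2\mu-1},\qquad 2C_{\rm AF}\to\log\frac{(\mu+1)^2}{4\mu} .$$
As $\mu\downarrow1$, the first limit has order $\mu-1$ and the other two have order $(\mu-1)^2$. ∎

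## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, 1949.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[3] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, 1978.

[4] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[5] T. Liu and S. Shamai, "A note on the secrecy capacity of the multiple-antenna wiretap channel," *IEEE Trans. Inf. Theory*, 2009.

[6] R. Bustin, R. Liu, H. V. Poor, and S. Shamai, "An MMSE approach to the secrecy capacity of the MIMO Gaussian wiretap channel," *EURASIP J. Wireless Commun. Netw.*, 2009.

[7] M. Mirzaee and S. Akhlaghi, "Secrecy capacity of two-hop relay assisted wiretap channels," arXiv:1301.1701.

[8] S. Sarma, S. Agnihotri, and J. Kuri, "Secure transmission in amplify-and-forward diamond networks with a single eavesdropper," arXiv:1504.03149.

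[9] T. Agrawal and S. Agnihotri, "Network simplification for secure AF relaying," arXiv:1607.00185.

[10] X. He and A. Yener, "Two-hop secure communication using an untrusted relay," *EURASIP J. Wireless Commun. Netw.*, 2009.

[11] Z. Ren, J. Goseling, J. H. Weber, and M. Gastpar, "Secure transmission on the two-hop relay channel with scaled compute-and-forward," *IEEE Trans. Inf. Theory*, 2017.

[12] A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, 2008.

[13] I. Estella Aguerri, A. Zaidi, G. Caire, and S. Shamai, "On the capacity of cloud radio access networks with oblivious relaying," arXiv:1710.09275.

[14] L. Lai and H. El Gamal, "The relay–eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, 2008.

[15] E. Perron, S. Diggavi, and E. Telatar, "On noise insertion strategies for wireless network secrecy," *Inf. Theory Appl. Workshop*, 2009.

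[16] P. Xu, Z. Ding, and X. Dai, "Achievable secrecy rates for relay-eavesdropper channel based on the application of noisy network coding," *IEEE Trans. Inf. Forensics Security*, 2018.

[17] J. Villard, P. Piantanida, and S. Shamai, "Secure transmission of sources over noisy channels with side information at the receivers," arXiv:1201.2315.

[18] D. Kozlov, M. Mirmohseni, and R. Tafazolli, "Secure semantic communication over wiretap channels: Rate-distortion-equivocation tradeoff," arXiv:2509.12142.

[19] M. Hayashi and R. Matsumoto, "Secure multiplex coding with dependent and non-uniform multiple messages," *IEEE Trans. Inf. Theory*, 2016.

[20] S.-H. Park, O. Simeone, and S. Shamai, "Fronthaul quantization as artificial noise for enhanced secret communication in C-RAN," arXiv:1705.00474.

[21] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

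[22] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, 2016.

[23] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[24] E. Ekrem and S. Ulukus, "Capacity-equivocation region of the Gaussian MIMO wiretap channel," *IEEE Trans. Inf. Theory*, 2012.

[25] T. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," arXiv:1110.3069.

[26] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*, Holden-Day, 1964.

[27] E. Ekrem and S. Ulukus, "An outer bound for the vector Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 2014.

[28] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, 1991.
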